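# A SECOND-ORDER EXTREMAL PRINCIPLE AND MULTIPLIER RULE FOR ARBITRARY CLOSED SETS VIA CONVOLUTION SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives second-order optimality conditions, in terms of the initial data, for finite-dimensional problems with an arbitrary lower semicontinuous cost and an arbitrary closed constraint set. Using infimal convolutions, we attach to limiting normals a *graded curvature*. It records the finite limits of nearby principal curvatures together with the signs and relative rates of the divergent ones. The main result is a second-order extremal principle for inclusions $\Phi(x)\in C$ with $\Phi$ of class $C^2$ and $C$ closed. It is expressed by inequalities between Morse indices and coranks, and it holds at a point if and only if that point is a limit of extremal points of $C^2$-small perturbations. The resulting multiplier rule needs no convexity, prox-regularity, or qualification condition. For $C^2$ constraint mappings it characterizes the limits of local minimizers under $C^2$-small perturbations. We also obtain an explicit necessary condition for rank constraints and the exact constant in the perturbation-stable square-root error bound.

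**Keywords.** Variational analysis, extremal principle, second-order optimality conditions, infimal convolution, Morse index, curvature of closed sets

**AMS Subject Classification.** 49J52, 49J53, 90C30, 90C31, 90C46

## 1 Introduction

The object of this paper is the constrained problem

$$\text{minimize}\quad f(x)\quad\text{subject to}\quad F(x)\in\Omega, \tag{1.1}$$

where $f\colon\mathbb R^n\to(-\infty,\infty]$ is lower semicontinuous and $\Omega\subset\mathbb R^m$ is closed. Nothing more is required of $f$ and $\Omega$ in the main results. The mapping $F\colon\mathbb R^n\to\mathbb R^m$ is of class $C^2$, except in Remark 6.3(ii), where it is merely continuous.

Eberhard and Mordukhovich [10] studied (1.1) through its Moreau envelope, whose paraconcavity compensates for the irregularity of the data. Under qualification conditions their first-order analysis recovers the multiplier rule

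$$0\in\partial f(\bar x)+\nabla F(\bar x)^TN_\Omega(F(\bar x)), \tag{1.2}$$

in which $f$, $F$, and $\Omega$ appear separately. Their second-order conditions concern the single function $f+\delta_{F^{-1}(\Omega)}$ or its envelope and contain no multipliers. Our goal is a second-order counterpart of (1.2), and of the extremal principle [17] behind it, in the same generality.

Two lines of earlier work are relevant. The first accounts for the *curvature* of $\Omega$; see [6, 7] for convex sets and [5, 12] for nonconvex ones. The necessary conditions there use a qualification such as directional metric subregularity, and the multiplier varies with the critical direction.

The second line, due to Agrachev and Arutyunov [1, 2, 3], needs no qualification. For equations and conic constraints it produces one multiplier whose Lagrangian Hessian has *Morse index* bounded by a corank. Arutyunov [2] also showed, for 2-normal constraints, that the gap between such conditions and sufficient ones is minimal. The closest result for general closed sets is that of Arutyunov and Pereira [4], where curvature enters a directional inequality but not the index.

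The obstacle to joining these lines is that the principal curvatures of a closed set may diverge near the reference point, with both signs and at different rates. We retain this information in a *graded curvature*. For a system $\Phi(x)\in C$, our condition asks for a unit normal $y$ with $\nabla\Phi(\bar x)^Ty=0$ and a graded curvature such that

$$\operatorname{ind}H_\ell+\nu_\ell<c_\ell,\qquad \ell=0,\ldots,s. \tag{1.3}$$

Here $H_0$ is the Lagrangian Hessian plus the finite curvature, and $H_1,\ldots,H_s$ come from the successive rates of divergence. The number $\nu_\ell$ counts the curvatures that tend to $-\infty$ faster than rate $\ell$, and $c_\ell$ is a corank. For every closed set $C$ and every $C^2$ mapping $\Phi$ we prove the following.

- Condition (1.3) holds at every extremal point. It characterizes the limits of extremal points under $C^2$-small perturbations of $\Phi$ (Theorem 5.3).
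- For problem (1.1), it characterizes the limits of local minimizers, and equally of strict local minimizers of order two, under $C^2$-small perturbations (Theorem 6.1). Hence no necessary condition that is preserved by such limits can be stronger.
- The same data give the exact constant in the square-root error bound that is stable under these perturbations (Theorem 5.6).

The converse statements concern perturbed problems. They do not assert that $\bar x$ solves the original one.

Our analytic tool is the combination of Alexandrov's theorem and Jensen's lemma familiar from viscosity solutions [8] and the calculus of subjets [15]. Curvatures of arbitrary closed sets at almost every normal were constructed in [14, 21]. Their limits for convex sets form Rockafellar's quadratic bundle [19]; see also [11]. Grading limits of quadratic forms by their rates is the classical idea of complete quadrics [9]. To our knowledge, the index criterion (1.3) for arbitrary closed sets and its converse are new.

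## 2 Preliminaries in Second-Order Generalized Differentiation

We follow the notation of [17, 20]. Let $C$ be a closed subset of a Euclidean space $\mathbb Y$, with indicator function $\delta_C$, distance function $d_C=d(\cdot;C)$, and projector $\Pi_C$. Balls $B_\gamma(x)$ are closed. The number of negative eigenvalues of a quadratic form $H$ is denoted by $\operatorname{ind}H$.

A vector $y$ is a *proximal normal* to $C$ at $u\in C$ if, for some $r\ge0$,

$$\langle y,u'-u\rangle\le r\|u'-u\|^2\quad\text{for all }u'\in C. \tag{2.1}$$

The *basic normal cone* $N_C(\bar u)$ consists of the limits of proximal normals at points $u\to\bar u$.

A *generalized quadratic form* is a function $q=Q+\delta_E$, where $Q$ is a quadratic form and $E$ is a subspace. Its eigenvalues are those of $Q$ on $E$, together with $+\infty$ taken $\operatorname{codim}E$ times.

**Definition 2.1 (quadratic normals).** *A proximal normal $y$ to $C$ at $u$ is* QUADRATIC *if the functions*

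$$\Delta_t(w):=\delta_C(u+tw)-\frac2t\langle y,w\rangle$$

*epi-converge as $t\downarrow0$ to a generalized quadratic form $q$. We call $q$ the* CURVATURE *of $C$ at $(u,y)$.*

Epi-convergence means the following for every $t_j\downarrow0$ and every $w$. We have $\liminf\Delta_{t_j}(w_j)\ge q(w)$ for all $w_j\to w$, and $\Delta_{t_j}(w_j)\to q(w)$ for some $w_j\to w$. The second property gives

$$\operatorname{dom}q\subset y^\perp. \tag{2.2}$$

Multiplying $y$ by a positive number multiplies $q$ by the same number. Every normal to a $C^2$ submanifold is quadratic, and $q$ is the negative of its second fundamental form in the direction $y$.

**Proposition 2.2 (quadratic normals to products).** *A vector $(y_1,y_2)$ is a quadratic normal to $C_1\times C_2$ if and only if each $y_i$ is a quadratic normal to $C_i$. In this case $q(w_1,w_2)=q^1(w_1)+q^2(w_2)$.*

**Proof.** Proximal normality splits in this way, and $\Delta_t(w_1,w_2)=\Delta^1_t(w_1)+\Delta^2_t(w_2)$. This gives the "if" part and the formula. Conversely, we have $\Delta_t^2(0)=0$ and $\Delta^2_t\ge-2r\|\cdot\|^2$ by (2.1). Hence epi-convergence of $\Delta_t$ to $q$ implies that of $\Delta^1_t$ to $q(\cdot,0)$. The second factor is treated in the same way. $\triangle$

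A function $g$ is *paraconcave* on a ball if $g-r\|\cdot\|^2$ is concave there for some $r$. When $g$ has a second-order Taylor expansion at $z$, we denote its coefficients by $\nabla g(z)$ and $\nabla^2g(z)$.

**Lemma 2.3 (Alexandrov and Jensen).** *Let $g$ be paraconcave around a local minimizer $z_0$. Then there are $z_j\to z_0$ and $\varepsilon_j\downarrow0$ such that $g$ has a second-order expansion at $z_j$ with $\|\nabla g(z_j)\|\le\varepsilon_j$ and $\nabla^2g(z_j)\succeq-\varepsilon_jI$.*

This follows by applying [8, Theorem A.2 and Lemma A.3] to $-g-\|\cdot-z_0\|^4$. The first result provides second-order expansions almost everywhere. By the second, the local maximizers of arbitrarily small linear perturbations fill a set of positive measure in every neighborhood of $z_0$.

## 3 Quadratic Normals via Infimal Convolutions

The function $\frac12d_C^2$ is the Moreau envelope of $\delta_C$. We first show that its second-order expansions generate quadratic normals.

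**Lemma 3.1 (curvature from the envelope).** *Suppose that $d_C$ has a second-order expansion at $z\notin C$. Put $\rho:=d_C(z)$, $y:=\nabla d_C(z)$, and $S:=\nabla^2d_C(z)$. Then $\Pi_C(z)=\{u\}$ with $u=z-\rho y$, and $y$ is a unit quadratic normal at $u$. Its curvature satisfies*

$$\langle Sw,w\rangle\le q\big(w-\langle y,w\rangle y\big)\quad\text{for all }w\in\mathbb Y. \tag{3.1}$$

**Proof.** The function

$$\chi:=\tfrac12\|\cdot\|^2-\tfrac12d_C^2=\max_{u'\in C}\big\{\langle\cdot,u'\rangle-\tfrac12\|u'\|^2\big\}$$

is convex, and $\Pi_C\subset\partial\chi$. At $z$ it has an expansion with gradient $u$ and Hessian $M:=I-yy^T-\rho S\succeq0$. Thus $\Pi_C(z)=\{u\}$, and $y$ is a unit proximal normal at $u$.

The convex functions $\chi_t(\zeta):=t^{-2}[\chi(z+t\zeta)-\chi(z)-t\langle u,\zeta\rangle]$ converge pointwise to $\frac12\langle M\zeta,\zeta\rangle$. Inserting $u'=u+tw$ into the maximum for $\chi(z+t\zeta)$ gives

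$$\rho\Delta_t(w)+\|w\|^2\ge2\langle\zeta,w\rangle-2\chi_t(\zeta), \tag{3.2}$$

with equality when $u+tw\in\Pi_C(z+t\zeta)$. Define $q$ by

$$\rho q(w)+\|w\|^2:=\sup_\zeta\big\{2\langle\zeta,w\rangle-\langle M\zeta,\zeta\rangle\big\}. \tag{3.3}$$

This is a generalized quadratic form with domain $\operatorname{rge}M$, and (3.2) gives the lower limit inequality of epi-convergence.

For $w=M\zeta$, choose $w_t$ with $u+tw_t\in\Pi_C(z+t\zeta)$. Then $w_t\in\partial\chi_t(\zeta)$. Subgradients of finite convex functions converge to the gradient of a differentiable pointwise limit [18, Theorem 24.5], so $w_t\to w$. Equality in (3.2) now gives $\Delta_t(w_t)\to q(w)$. Hence $y$ is quadratic with curvature $q$.

By (2.2) we have $My=0$, that is, $Sy=0$. For $w\perp y$, the choice $\zeta=w$ in (3.3) gives $q(w)\ge\langle Sw,w\rangle$. These two facts imply (3.1). $\triangle$

The next result is an approximate second-order stationarity condition for an arbitrary closed set.

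**Theorem 3.2 (approximate second-order stationarity).** *Let $\Psi\colon\mathbb R^n\to\mathbb Y$ and $\psi\colon\mathbb R^n\to\mathbb R$ be $C^2$ around a local minimizer $x_0$ of $d_C\circ\Psi+\psi$. Assume that $\Psi(x_0)\notin C$. Take $u_0\in\Pi_C(\Psi(x_0))$ and put $y_0:=(\Psi(x_0)-u_0)/\|\Psi(x_0)-u_0\|$.*

*Then for every $\varepsilon>0$ there are $u\in C$, a unit quadratic normal $y$ at $u$ with curvature $q$, and a linear mapping $L\colon\mathbb R^n\to\mathbb Y$ such that*

$$\|u-u_0\|+\|y-y_0\|\le\varepsilon,\qquad L^Ty=0,\qquad\|L-\nabla\Psi(x_0)\|\le\|\nabla\psi(x_0)\|+\varepsilon,$$

$$\langle y_0,\nabla^2\Psi(x_0)(h,h)\rangle+\nabla^2\psi(x_0)(h,h)+q(Lh)\ge-\varepsilon\|h\|^2\quad\text{for all }h.$$

**Proof.** Put $p_0:=\frac12(u_0-\Psi(x_0))\ne0$ and

$$g(x,p):=d_C(\Psi(x)+p)+\|p\|+\psi(x).$$

We have $g(x,p)\ge d_C(\Psi(x))+\psi(x)$ with equality at $(x_0,p_0)$, so this point is a local minimizer of $g$. The midpoint $z_0:=\Psi(x_0)+p_0$ lies outside $C$, and $u_0$ is its unique projection.

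Near $(x_0,p_0)$, the functions $\|\Psi(x)+p-u\|+\|p\|+\psi(x)$ have Hessians bounded uniformly in $u\in C$. Their infimum $g$ is therefore paraconcave there. Let $(x_j,p_j)$ and $\varepsilon_j$ be given by Lemma 2.3.

Varying $p$ alone shows that $d_C$ has a second-order expansion at $z_j:=\Psi(x_j)+p_j$. Let $u_j,y_j,S_j,q_j$ be the corresponding objects of Lemma 3.1. Since $z_j\to z_0$ and $\Pi_C(z_0)=\{u_0\}$, we have $u_j\to u_0$ and $y_j\to y_0$.

Varying $x$ alone gives $\nabla\Psi(x_j)^Ty_j+\nabla\psi(x_j)\to0$ and

$$\langle S_j\nabla\Psi(x_j)h,\nabla\Psi(x_j)h\rangle+\langle y_j,\nabla^2\Psi(x_j)(h,h)\rangle+\nabla^2\psi(x_j)(h,h)\ge-\varepsilon_j\|h\|^2.$$

Put $L_j:=(I-y_jy_j^T)\nabla\Psi(x_j)$. Then $L_j^Ty_j=0$ and $\|L_j-\nabla\Psi(x_j)\|\to\|\nabla\psi(x_0)\|$. By (3.1), the first term in the last display is at most $q_j(L_jh)$. It remains to take $j$ large. $\triangle$

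We also need the following variant of the standard second-order sufficient condition; cf. [5].

**Proposition 3.3 (quadratic separation).** *Let $\Psi$ be $C^2$ around $\bar x$, and let $y$ be a unit quadratic normal to $C$ at $u=\Psi(\bar x)$ with curvature $q$. Assume that $\nabla\Psi(\bar x)^Ty=0$ and*

$$\langle y,\nabla^2\Psi(\bar x)(h,h)\rangle+q(\nabla\Psi(\bar x)h)>0\quad\text{for all }h\ne0.$$

*Then there are $\beta,\gamma>0$ such that*

$$d_C(\Psi(x)+\eta y)\ge\beta\big(\|x-\bar x\|^2+\eta\big)\quad\text{for all }x\in B_\gamma(\bar x),\ \eta\in[0,\gamma]. \tag{3.4}$$

**Proof.** Otherwise there are $x_j\to\bar x$, $0\le\eta_j\to0$, and $u_j\in C$ with

$$\|\Psi(x_j)+\eta_jy-u_j\|<(t_j^2+\eta_j)/j,\qquad t_j:=\|x_j-\bar x\|.$$

Then $\|u_j-u\|=O(t_j+\eta_j)$ and

$$\langle y,u_j-u\rangle=\eta_j+\tfrac12\langle y,\nabla^2\Psi(\bar x)(x_j-\bar x,x_j-\bar x)\rangle+o(t_j^2+\eta_j).$$

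By (2.1) this forces $\eta_j=O(t_j^2)$, and hence $t_j>0$. Along a subsequence, $(x_j-\bar x)/t_j\to h$ with $\|h\|=1$, and $w_j:=(u_j-u)/t_j\to\nabla\Psi(\bar x)h$. Therefore

$$q(\nabla\Psi(\bar x)h)\le\liminf\Delta_{t_j}(w_j)\le-\langle y,\nabla^2\Psi(\bar x)(h,h)\rangle,$$

which contradicts the assumption. $\triangle$

## 4 Graded Curvature and Index Conditions

To pass to the limit in Theorem 3.2, we need a notion of convergence that keeps track of unbounded eigenvalues.

**Definition 4.1 (graded forms).** *A* GRADED FORM *on $\mathbb Y$ is a list $\mathbf Q=(Q_0,\ldots,Q_s)$, $s\ge0$, of quadratic forms on mutually orthogonal subspaces $E_0,\ldots,E_s$, with $Q_1,\ldots,Q_s$ nondegenerate. Put $V_\ell:=E_0\oplus\cdots\oplus E_\ell$. Forms on $E_\ell$ are extended to $\mathbb Y$ through the orthogonal projection $P_\ell$ onto $E_\ell$.*

*Generalized quadratic forms $q_k$* CONVERGE *to $\mathbf Q$ if*

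$$q_k(O_kw)=\sum_{\ell=0}^st_{\ell k}Q_{\ell k}(w)+\delta_{V_s}(w),\qquad w\in\mathbb Y, \tag{4.1}$$

*for some orthogonal mappings $O_k\to I$, forms $Q_{\ell k}\to Q_\ell$ on $E_\ell$, and numbers $t_{\ell k}>0$ with $t_{0k}=1$ and $t_{\ell k}/t_{\ell-1,k}\to\infty$.*

Every sequence of generalized quadratic forms has a convergent subsequence. Indeed, diagonalize the forms and pass to a subsequence along which the eigenvectors converge and the same eigenvalues equal $+\infty$. Arrange also that the other eigenvalues, and the ratios of the unbounded ones, converge in $[-\infty,\infty]$. The bounded eigenvalues make up level $0$. The unbounded ones are grouped into levels by their order of magnitude.

**Definition 4.2 (graded curvature).** *The set $\operatorname{curv}C(\bar u,y)$ of* GRADED CURVATURES *consists of all limits of curvatures of $C$ at pairs $(u_k,y_k)\to(\bar u,y)$, where $y_k$ is a quadratic normal at $u_k$.*

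This set is empty unless $y\in N_C(\bar u)$. It is nonempty for every nonzero $y\in N_C(\bar u)$, as follows from Theorem 3.2 with constant mappings $\Psi$ and $\psi=0$.

For a graded form put

$$\nu_\ell:=\sum_{j>\ell}\operatorname{ind}Q_j,\qquad\pi_\ell:=\operatorname{codim}V_\ell-\nu_\ell.$$

We call $(E,Q,\nu,\pi):=(E_0,Q_0,\nu_0,\pi_0)$ the *ground part* of $\mathbf Q$. It can be read off from the sequence $q_k$ as follows. Fix any sufficiently large $R$. For large $k$, exactly $\nu$ eigenvalues of $q_k$ lie below $-R$, and exactly $\pi$ lie in $(R,\infty]$. The span of the remaining eigenvectors converges to $E$, and the restriction of $q_k$ to it converges to $Q$.

This description has two consequences.

**(G1)** Ground parts split over products. By Proposition 2.2 and passage to subsequences, the ground parts for $C_1\times C_2$ are exactly

$$(E^1\times E^2,\ Q^1\oplus Q^2,\ \nu^1+\nu^2,\ \pi^1+\pi^2),$$

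formed from the ground parts for the two factors.

**(G2)** If $C$ is convex, then $q_k\ge0$. Hence $\nu=0$, and $q_k$ epi-converges to $Q+\delta_E$. The ground parts are then, up to the factor $\frac12$, the elements of the quadratic bundle [19] of $\delta_C$.

Now let $J\colon\mathbb R^n\to\mathbb Y$ be linear and let $A$ be a quadratic form on $\mathbb R^n$. Define

$$K_\ell:=J^{-1}(V_\ell),\qquad c_\ell:=\operatorname{codim}V_\ell-\operatorname{codim}K_\ell=\dim\big(V_\ell^\perp\cap\ker J^T\big),$$

$$H_0:=(A+Q_0\circ J)|_{K_0},\qquad H_\ell:=(Q_\ell\circ J)|_{K_\ell}\quad(\ell\ge1). \tag{4.2}$$

The following theorem is the algebraic core of the paper.

**Theorem 4.3 (index characterization of limiting semidefiniteness).** *Let $q_k\to\mathbf Q$. The following are equivalent:*

(i) *There are $J_k\to J$ and $\varepsilon_k\downarrow0$ such that $A(h)+q_k(J_kh)\ge-\varepsilon_k\|h\|^2$ for all $h$ and all large $k$.*

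(ii) *$\operatorname{ind}H_\ell+\nu_\ell\le c_\ell$ for $\ell=0,\ldots,s$.*

**Proof.** Replacing $J_k$ by $O_k^TJ_k$, we may assume that $O_k=I$. Add a top level by setting $E_{s+1}:=V_s^\perp$, $V_{s+1}:=\mathbb Y$, and $Q_{s+1}:=\|P_{s+1}\cdot\|^2$. For $j\ge1$ let $E_j^+$ and $E_j^-$ be the positive and negative spectral subspaces of $Q_j$. Then $\pi_\ell=\sum_{j=\ell+1}^{s+1}\dim E_j^+$, and (ii) reads

$$\operatorname{ind}H_\ell+\operatorname{codim}K_\ell\le\pi_\ell. \tag{4.3}$$

Let $X_\ell^-\subset K_\ell$ be the negative spectral subspace of $H_\ell$.

(i) $\Rightarrow$ (ii). Suppose that (4.3) fails for some $\ell$. Then $\dim(X_\ell^-\oplus K_\ell^\perp)>\pi_\ell$. So this subspace contains unit vectors $h_k$ with $J_kh_k\perp E_j^+$ for $j=\ell+1,\ldots,s+1$. We may assume that $h_k\to h$.

There is $\beta>0$ such that $Q_{jk}\le-\beta\|\cdot\|^2$ on $E_j^-$ for $1\le j\le s$ and large $k$. Thus (i) gives

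$$\beta\sum_{j=\ell+1}^s\frac{t_{jk}}{t_{\ell k}}\|P_jJ_kh_k\|^2\le\frac1{t_{\ell k}}\Big[A(h_k)+\varepsilon_k+\sum_{j\le\ell}t_{jk}Q_{jk}(J_kh_k)\Big].$$

The right-hand side is bounded, and $P_{s+1}J_kh_k=0$. Hence $P_jJh=0$ for all $j>\ell$. It follows that $h\in K_\ell$, and so $h\in X_\ell^-$. The right-hand side then converges to $H_\ell(h)<0$, a contradiction.

(ii) $\Rightarrow$ (i). Call a nonzero vector $w\in V_0^\perp$ *positive* if $Q_j(w)>0$ for the largest $j$ with $P_jw\ne0$. Call a subspace positive if all its nonzero vectors are positive. We proceed in three steps.

*Step 1. For every positive subspace $W\subset V_\ell^\perp$ there is a subspace $W'\subset V_\ell^\perp$ of dimension $\pi_\ell-\dim W$ such that $W\cap W'=\{0\}$ and $W\oplus W'$ is positive.*

For $j>\ell$ put $W_j:=P_j(W\cap V_j)$. Then $\sum_j\dim W_j=\dim W$, and $Q_j$ is positive definite on $W_j$. Enlarge $W_j$ to a maximal positive definite subspace $W_j\oplus W_j'$ of $E_j$. By the law of inertia it has dimension $\dim E_j^+$. Put $W':=\bigoplus_jW_j'$.

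Let $w\in W$ and $w'\in W'$ be not both zero, and let $j$ be the largest level at which either has a nonzero component. Then $P_j(w+w')$ is a nonzero element of $W_j\oplus W_j'$. So $w+w'$ is nonzero and positive.

*Step 2. Perturbation of $J$.* Write $P_{>\ell}$ for the orthogonal projection onto $V_\ell^\perp$. Consider the following statement.

$(\mathrm S_\ell)$ There are linear mappings $L$ arbitrarily close to $J$ such that $L=J$ on $K_\ell$, $L^{-1}(V_\ell)=K_\ell$, and $\operatorname{rge}P_{>\ell}L$ is positive.

Statement $(\mathrm S_s)$ holds with $L=J$. Assume $(\mathrm S_\ell)$ and apply Step 1 to $W:=\operatorname{rge}P_{>\ell}L$, whose dimension is $\operatorname{codim}K_\ell$. By (4.3) we have $\dim X_\ell^-\le\dim W'$. So there is an arbitrarily small linear mapping $G\colon\mathbb R^n\to W'$ with kernel $(X_\ell^-)^\perp$. Put $L':=L+G$ and $K':=K_\ell\cap(X_\ell^-)^\perp$. Then

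$$\operatorname{rge}P_{>\ell}L'\text{ is positive},\qquad L'^{-1}(V_\ell)=K',\qquad L'=J\text{ and }H_\ell\ge0\text{ on }K'. \tag{4.4}$$

Suppose that $\ell\ge1$. The subspace $K_{\ell-1}$ lies in the null space of $H_\ell$, and hence in $K'$. Let $P_\ell^-$ be the projection onto $E_\ell^-$, and put $L'':=(I-\eta P_\ell^-)L'$ with a small $\eta\in(0,1)$. There are three cases.

- If $h\in K_{\ell-1}$, then $L''h=Jh$.
- If $h\notin K'$, then $P_{>\ell-1}L''h$ is positive by (4.4).
- If $h\in K'\setminus K_{\ell-1}$, write $P_\ell Jh=w^++w^-\ne0$ with $w^\pm\in E_\ell^\pm$. Since $Q_\ell(w^+)+Q_\ell(w^-)\ge0$, we get $Q_\ell(L''h)=Q_\ell(w^+)+(1-\eta)^2Q_\ell(w^-)>0$. So $P_{>\ell-1}L''h$ is again positive.

This proves $(\mathrm S_{\ell-1})$. Descending to $\ell=0$ and using (4.4) there, we obtain mappings $L$ arbitrarily close to $J$ such that

$$\operatorname{rge}P_{>0}L\text{ is positive}\quad\text{and}\quad A+Q_0\circ L\ge0\text{ on }L^{-1}(V_0). \tag{4.5}$$

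*Step 3. Return to the sequence.* Fix such an $L$ and $\varepsilon>0$. Put $t_{s+1,k}:=kt_{sk}$ and $Q_{s+1,k}:=Q_{s+1}$. Then $A+\varepsilon\|\cdot\|^2+q_k\circ L$ is bounded below by the finite form

$$A(h)+\varepsilon\|h\|^2+\sum_{j=0}^{s+1}t_{jk}Q_{jk}(Lh). \tag{4.6}$$

Decompose $\mathbb R^n=Z_0\oplus\cdots\oplus Z_{s+1}$ so that $Z_0\oplus\cdots\oplus Z_j=L^{-1}(V_j)$ for each $j$. Substitute $h=\sum_it_{ik}^{-1/2}h_i$ with $h_i\in Z_i$. Since $P_jL$ vanishes on $Z_i$ for $i<j$, we have $t_{jk}^{1/2}P_jLh\to P_jLh_j$. In the new variables, (4.6) therefore converges to

$$A(h_0)+\varepsilon\|h_0\|^2+\sum_{j=0}^{s+1}Q_j(Lh_j).$$

This form is positive definite by (4.5). Hence so is (4.6) for all large $k$. Letting $L\to J$ and $\varepsilon\downarrow0$ sufficiently slowly as $k\to\infty$ gives (i). $\triangle$

## 5 Second-Order Extremal Principle

In this section $\Phi$ is a $C^2$ mapping from a closed ball $D\subset\mathbb R^n$ centered at $\bar x$ into $\mathbb Y$. We assume that $\bar u:=\Phi(\bar x)\in C$ and put $J:=\nabla\Phi(\bar x)$. Convergence in $C^2$ means uniform convergence of the mappings and their first two derivatives on a fixed ball around $\bar x$.

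**Definition 5.1 (extremal points).** *A point $x$ with $\Psi(x)\in C$ is* EXTREMAL *for $(\Psi,C)$ if there are $\gamma>0$ and $p_j\to0$ such that*

$$\big(\Psi(B_\gamma(x))+p_j\big)\cap C=\emptyset\quad\text{for all }j.$$

*It is* STRONGLY EXTREMAL *in the direction of a unit vector $y$ if (3.4) holds at this point for some $\beta,\gamma>0$.*

Strong extremality implies extremality, with $p_j=y/j$.

For $\theta\ge0$ let $\Lambda_\theta$ be the set of unit vectors $y\in N_C(\bar u)\cap\ker J^T$ for which some $\mathbf Q\in\operatorname{curv}C(\bar u,y)$ satisfies

$$\operatorname{ind}H_\ell+\nu_\ell<c_\ell,\qquad\ell=0,\ldots,s. \tag{5.1}$$

Here the forms (4.2) are built with $A(h):=\langle y,\nabla^2\Phi(\bar x)(h,h)\rangle+\theta\|h\|^2$. We write $\Lambda:=\Lambda_0$.

The inequality with $\ell=0$ involves only the ground part. It says that there is a subspace $X\subset\mathbb R^n$ with

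$$JX\subset E,\qquad\operatorname{codim}X<\pi,\qquad A+Q\circ J\ge0\text{ on }X. \tag{5.2}$$

If $\nu=0$, the remaining inequalities are automatic. Indeed, then $H_\ell\ge0$ and $\nu_\ell=0$ for $\ell\ge1$, while $c_\ell\ge1$ because $y\in V_\ell^\perp\cap\ker J^T$ by (2.2).

**Lemma 5.2 (sequential description of multipliers).** *Let $\theta\ge0$.*

(i) *A unit vector $y$ belongs to $\Lambda_\theta$ if and only if there are $u_k\to\bar u$, unit quadratic normals $y_k\to y$ at $u_k$ with curvatures $q_k$, mappings $J_k\to J$, and $\varepsilon_k\downarrow0$ such that*

$$J_k^Ty_k=0,\qquad\langle y,\nabla^2\Phi(\bar x)(h,h)\rangle+q_k(J_kh)\ge-(\theta+\varepsilon_k)\|h\|^2\quad\text{for all }h. \tag{5.3}$$

*Consequently, $\Lambda_\theta$ increases with $\theta$, and the set $\{(\theta,y)\mid y\in\Lambda_\theta\}$ is closed.*

(ii) *Let $\Phi_k\to\Phi$ in $C^2$, $\theta_k\to\theta$, and $x_k,x_k'\to\bar x$. Suppose that $x_k$ is a local minimizer of $d_C\circ\Phi_k+\frac{\theta_k}2\|\cdot-x_k'\|^2$ and that $\Phi_k(x_k)\notin C$. If $u_k\in\Pi_C(\Phi_k(x_k))$, then every cluster point of $(\Phi_k(x_k)-u_k)/\|\Phi_k(x_k)-u_k\|$ belongs to $\Lambda_\theta$.*

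(iii) *If $\Lambda_\theta\ne\emptyset$, then there are polynomial mappings $R_k\to0$ of degree at most two and unit vectors $y_k$ such that $\bar x$ is strongly extremal in the direction $y_k$ for $\big(\Phi+R_k+\frac\theta2\|\cdot-\bar x\|^2y_k,\ C\big)$.*

**Proof.** Both conditions in (i) imply that $J^Ty=0$. After normalizing and passing to a subsequence, both also provide unit quadratic normals $y_k\to y$ whose curvatures converge to some $\mathbf Q$.

By (2.2) and (4.1), the vectors $O_k^Ty_k$ lie in $V_s^\perp$ and converge to $y$. We may therefore compose $O_k$ with orthogonal mappings that fix $V_s$ pointwise and tend to $I$, so that $O_ky=y_k$. This preserves (4.1). The equation $J_k^Ty_k=0$ now says that $O_k^TJ_k$ takes values in $y^\perp$.

Apply Theorem 4.3 to the forms $q_k\circ O_k$ on the space $y^\perp$. In that space each $c_\ell$ is smaller by one, while $H_\ell$ and $\nu_\ell$ are unchanged. This proves the equivalence. Monotonicity is clear from (5.3), and closedness follows by a diagonal argument.

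For (ii), apply Theorem 3.2 at $x_k$ with $\varepsilon=1/k$. Since $u_k\to\bar u$ and $\theta_k(x_k-x_k')\to0$, we obtain (5.3) along a subsequence.

For (iii), take the sequences from (i) and put

$$R_k(x):=u_k-\bar u+(J_k-J)(x-\bar x)+\tfrac12\varepsilon_k'\|x-\bar x\|^2y_k,$$

where $\varepsilon_k':=\varepsilon_k+\|y_k-y\|\,\|\nabla^2\Phi(\bar x)\|+1/k$. The mapping $\Psi:=\Phi+R_k+\frac\theta2\|\cdot-\bar x\|^2y_k$ satisfies $\Psi(\bar x)=u_k$ and $\nabla\Psi(\bar x)=J_k$. By (5.3),

$$\langle y_k,\nabla^2\Psi(\bar x)(h,h)\rangle+q_k(J_kh)\ge\|h\|^2/k.$$

Thus Proposition 3.3 applies. $\triangle$

We can now prove the main result.

**Theorem 5.3 (second-order extremal principle and its converse).** *For any closed set $C$ and any $C^2$ mapping $\Phi$ with $\Phi(\bar x)\in C$, the following are equivalent:*

(a) *There are $\Phi_k\to\Phi$ in $C^2$ and $x_k\to\bar x$ such that $x_k$ is extremal for $(\Phi_k,C)$.*

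(b) *There are polynomial mappings $R_k\to0$ of degree at most two such that $\bar x$ is strongly extremal for $(\Phi+R_k,C)$.*

(c) *$\Lambda\ne\emptyset$.*

*In particular, (c) holds whenever $\bar x$ is extremal for $(\Phi,C)$.*

**Proof.** Implication (b) $\Rightarrow$ (a) is immediate, and (c) $\Rightarrow$ (b) is Lemma 5.2(iii).

Assume (a). Choose $\gamma_k\le1/k$ and $p_k$ with $\|p_k\|<\gamma_k^2/(2k)$ such that $\Phi_k(B_{\gamma_k}(x_k))+p_k$ does not meet $C$. Minimize

$$d_C(\Phi_k(x)+p_k)+\frac1{2k}\|x-x_k\|^2$$

over $B_{\gamma_k}(x_k)$. The value at the center is at most $\|p_k\|$, so every minimizer is an interior point. Lemma 5.2(ii), applied to $\Phi_k+p_k$ with $\theta_k=1/k$, gives (c). $\triangle$

For $C=\{0\}$, condition (c) asks for a unit vector $y\in\ker J^T$ such that the index of $\langle y,\nabla^2\Phi(\bar x)\rangle$ on $\ker J$ is smaller than the corank of $J$. This is the classical condition of [1, Chapter 20].

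Local extremality of a system of sets in the sense of [17] is Definition 5.1 with $C=\Omega_1\times\cdots\times\Omega_m$ and $\Phi(x)=(x,\ldots,x)$. Theorem 5.3, (5.2), and (G1) thus give the following refinement of the exact extremal principle.

**Corollary 5.4 (extremal systems of sets).** *Let $\bar x$ be a local extremal point of closed sets $\Omega_1,\ldots,\Omega_m\subset\mathbb R^n$. Then there are $y_i\in N_{\Omega_i}(\bar x)$, elements of $\operatorname{curv}\Omega_i(\bar x,y_i)$ with ground parts $(E^i,Q^i,\nu^i,\pi^i)$, and a subspace $X\subset\bigcap_iE^i$ such that*

$$\sum_iy_i=0,\qquad\sum_i\|y_i\|^2=1,\qquad\operatorname{codim}X<\sum_i\pi^i,\qquad\sum_iQ^i\ge0\text{ on }X.$$

The next example shows that the higher levels in (5.1) cannot be omitted from Theorem 5.3.

**Example 5.5 (the role of divergent curvature).** Let $C\subset\mathbb R^3$ be the epigraph of the $C^1$ function

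$$\varphi(z):=(z_1^2-z_2^2)\log(1/\|z\|),\qquad\varphi(0):=0.$$

The only unit basic normal at the origin is $y=(0,0,-1)$, and it is not proximal there. For small $z\ne0$ we have

$$\nabla^2\varphi(z)=2\log(1/\|z\|)\,\Sigma+O(1),\qquad\Sigma:=\operatorname{diag}(1,-1).$$

So every graded curvature at $(0,y)$ has $E_0=\{0\}$ and one nontrivial level, $E_1=\mathbb R^2\times\{0\}$. The form $Q_1$ is a positive multiple of $w_1^2-w_2^2$.

Take $\Phi(x):=(xe,0)$ for $x\in\mathbb R$, where $e\in\mathbb R^2$ is a unit vector, and let $\bar x=0$. The inequality (5.1) with $\ell=0$ reads $0+1<2$ and holds for every $e$. The inequality with $\ell=1$ holds exactly when $|e_1|\ge|e_2|$.

The usual generalized Hessians do not detect this dependence on $e$. The mapping $\Sigma\nabla\varphi$ is strongly monotone on $B_\gamma(0)$ with a modulus that tends to $\infty$ as $\gamma\downarrow0$. So the local inverse of $\nabla\varphi$ has strict derivative zero at the origin. The graphical derivative and the coderivative of $\nabla\varphi$ there both have the rotation-invariant graph $\{0\}\times\mathbb R^2$.

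The coderivative criterion for metric regularity comes with a formula for the exact bound [17]. Theorem 5.3 has a similar quantitative form. Let $\bar\kappa$ be the infimum of those $\kappa>0$ for which there is $\delta>0$ such that

$$d\big(x;\Psi^{-1}(C)\big)^2\le\kappa\,d_C(\Psi(x))\quad\text{whenever }\|x-\bar x\|\le\delta\text{ and }\|\Psi-\Phi\|_{C^2(D)}\le\delta.$$

We use the conventions $\inf\emptyset=2/0=\infty$ and $2/\infty=0$.

**Theorem 5.6 (exact constant of the stable square-root error bound).** *We have $\bar\kappa=2/\bar\theta$, where $\bar\theta:=\inf\{\theta\ge0\mid\Lambda_\theta\ne\emptyset\}$. In particular, $\bar\kappa<\infty$ if and only if $\Lambda=\emptyset$.*

**Proof.** Let $0<\kappa<\bar\kappa$. There are $\Phi_k\to\Phi$ in $C^2$ and $x_k'\to\bar x$ with

$$d\big(x_k';\Phi_k^{-1}(C)\big)^2>\kappa\,d_C(\Phi_k(x_k')).$$

A minimizer $x_k$ of $d_C\circ\Phi_k+\kappa^{-1}\|\cdot-x_k'\|^2$ over $D$ satisfies $\|x_k-x_k'\|^2\le\kappa\,d_C(\Phi_k(x_k'))$. Hence $x_k\to\bar x$ and $\Phi_k(x_k)\notin C$. Lemma 5.2(ii) gives $\Lambda_{2/\kappa}\ne\emptyset$. Thus $\bar\kappa\le2/\bar\theta$.

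Conversely, let $\theta>0$ and $\Lambda_\theta\ne\emptyset$. Take $R_k$ and $y_k$ from Lemma 5.2(iii), fix $k$, and put $\Psi:=\Phi+R_k+\eta y_k$ with a small $\eta>0$. Then $d_C(\Psi(\bar x))\le\eta$. If $\frac\theta2\|x-\bar x\|^2<\eta$, then (3.4) with the shift $\eta-\frac\theta2\|x-\bar x\|^2$ shows that $\Psi(x)\notin C$. Therefore $d(\bar x;\Psi^{-1}(C))^2\ge2\eta/\theta$. Such mappings $\Psi$ come arbitrarily close to $\Phi$, so $\bar\kappa\ge2/\theta$.

The formula follows because $\Lambda_\theta$ increases with $\theta$. The last assertion follows from the closedness in Lemma 5.2(i). $\triangle$

## 6 Second-Order Multiplier Rules

We return to problem (1.1) and fix a feasible point $\bar x$ with $f(\bar x)<\infty$. Put

$$C:=\operatorname{epi}f\times\Omega,\qquad\Phi(x):=\big(x,f(\bar x),F(x)\big). \tag{6.1}$$

The elements of $\Lambda$ are now triples $y=(v,-\alpha,\mu)$ that satisfy (5.1) together with

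$$(v,-\alpha)\in N_{\operatorname{epi}f}(\bar x,f(\bar x)),\qquad\mu\in N_\Omega(F(\bar x)),\qquad v+\nabla F(\bar x)^T\mu=0. \tag{6.2}$$

Call $\bar x$ a *limiting minimizer* if there are $g_k\to0$ and $F_k\to F$ in $C^2$ and local minimizers $x_k$ of $f+g_k$ on $F_k^{-1}(\Omega)$ with $x_k\to\bar x$ and $f(x_k)\to f(\bar x)$. Every local minimizer of (1.1) is a limiting minimizer. As in [10], a local minimizer is *strict of order two* if the cost grows at least quadratically on the nearby feasible points.

**Theorem 6.1 (second-order multiplier rule and its exactness).** *Let $f$ be lower semicontinuous, $\Omega$ closed, and $F$ of class $C^2$. The following are equivalent:*

(a) *$\bar x$ is a limiting minimizer.*

(b) *$\bar x$ is a limiting minimizer, and the perturbations can be chosen so that each $x_k$ is a strict local minimizer of order two.*

(c) *$\Lambda\ne\emptyset$ for the system (6.1).*

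**Proof.** Clearly (b) implies (a). Under (a), the mappings

$$\Phi_k(x):=\big(x,\ f(x_k)+g_k(x_k)-g_k(x),\ F_k(x)\big)$$

converge to $\Phi$ in $C^2$. The shifts $(0,-1/j,0)$ show that $x_k$ is extremal for $(\Phi_k,C)$. Theorem 5.3 gives (c).

Assume (c). By Theorem 5.3, the point $\bar x$ is strongly extremal for some mappings $\Phi_k=(G_k,\phi_k,\widehat F_k)\to\Phi$. For large $k$ the local inverses $G_k^{-1}$ are defined on a fixed ball around $\bar x$ and converge to the identity in $C^2$. Put

$$g_k:=f(\bar x)-\phi_k\circ G_k^{-1},\qquad F_k:=\widehat F_k\circ G_k^{-1},\qquad x_k:=G_k(\bar x).$$

Then $g_k\to0$ and $F_k\to F$ in $C^2$, and $x_k\to\bar x$. The inclusion $\Phi_k(\bar x)\in C$ means that $F_k(x_k)\in\Omega$ and $(f+g_k)(x_k)\le f(\bar x)$. By lower semicontinuity, $f(x_k)\to f(\bar x)$.

Let $x\ne x_k$ be close to $x_k$, with $F_k(x)\in\Omega$. For large $k$, estimate (3.4) with $\eta=0$ gives

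$$\max\{0,(f+g_k)(x)-f(\bar x)\}\ge d_C\big(\Phi_k(G_k^{-1}(x))\big)\ge\frac{\beta_k}4\|x-x_k\|^2>0$$

for some $\beta_k>0$. Hence $(f+g_k)(x)\ge(f+g_k)(x_k)+\frac{\beta_k}4\|x-x_k\|^2$, which proves (b). $\triangle$

The higher levels of (5.1) depend on the relative rates of divergence in the two factors of (6.1). The ground level separates completely.

**Corollary 6.2 (separated form of the multiplier rule).** *Let $\bar x$ be a limiting minimizer.*

(i) *There are a nonzero triple $(v,-\alpha,\mu)$ satisfying (6.2), graded curvatures of $\operatorname{epi}f$ and $\Omega$ for these normals, and a subspace $X\subset\mathbb R^n$ such that the ground parts satisfy*

$$X\times\{0\}\subset E^f,\qquad\nabla F(\bar x)X\subset E^\Omega,\qquad\operatorname{codim}X<\pi^f+\pi^\Omega,$$

$$Q^f(h,0)+\langle\mu,\nabla^2F(\bar x)(h,h)\rangle+Q^\Omega(\nabla F(\bar x)h)\ge0\quad\text{for all }h\in X.$$

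*Conversely, any feasible point at which these conditions hold with $\nu^f=\nu^\Omega=0$ is a limiting minimizer.*

(ii) *Let $f$ be $C^2$. There is a nonzero pair $(\alpha,\mu)\in\mathbb R_+\times N_\Omega(F(\bar x))$ such that $\mathcal L:=\alpha f+\langle\mu,F\rangle$ satisfies $\nabla\mathcal L(\bar x)=0$. Moreover, for some element of $\operatorname{curv}\Omega(F(\bar x),\mu)$ and some subspace $X$,*

$$\nabla F(\bar x)X\subset E^\Omega,\qquad\operatorname{codim}X\le\operatorname{codim}E^\Omega-\nu^\Omega,\qquad\nabla^2\mathcal L(\bar x)+Q^\Omega\circ\nabla F(\bar x)\ge0\text{ on }X.$$

**Proof.** Assertion (i) follows from Theorem 6.1, (G1), and (5.2), since the higher levels are automatic when $\nu=0$.

For (ii), use the system $(f-f(\bar x),F)\in\mathbb R_-\times\Omega$. It satisfies Theorem 5.3(a), because $x_k$ is extremal for the mapping $(f+g_k-(f+g_k)(x_k),F_k)$. The only curvatures of $\mathbb R_-$ are $0$ and $\delta_{\{0\}}$, so this factor contributes $Q=0$ and $\pi\le1$. Now apply (5.2) and (G1). $\triangle$

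**Remark 6.3 (special cases and extensions).**

(i) Suppose that the qualification conditions of [10] hold:

$$N_\Omega(F(\bar x))\cap\ker\nabla F(\bar x)^T=\{0\},\qquad\partial^\infty f(\bar x)\cap\big(-\nabla F(\bar x)^TN_\Omega(F(\bar x))\big)=\{0\}.$$

If $\alpha=0$ in (6.2), then $v\in\partial^\infty f(\bar x)$, which forces $v=0$ and $\mu=0$. So $\alpha>0$, and (6.2) reduces to (1.2).

(ii) Let $F$ be merely continuous, as in [10], and let $\bar x$ be a local minimizer. Then $(\bar x,F(\bar x))$ is extremal for the affine system

$$\big((x,f(\bar x)),(x,z),z\big)\in\operatorname{epi}f\times\operatorname{gph}F\times\Omega.$$

Theorem 5.3 gives normals $(v,-\alpha)$, $(-v,-\mu)$, and $\mu$ to the three factors, not all zero. By (5.2) and (G1), there is a subspace $X\subset E^F$ of codimension less than $\pi^f+\pi^F+\pi^\Omega$ in $\mathbb R^n\times\mathbb R^m$ whose elements $(h,\zeta)$ satisfy

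$$(h,0)\in E^f,\qquad\zeta\in E^\Omega,\qquad Q^f(h,0)+Q^F(h,\zeta)+Q^\Omega(\zeta)\ge0.$$

In this case we claim necessity only.

(iii) If $f$ and $\Omega$ are convex, then $\nu^f=\nu^\Omega=0$ by (G2). Corollary 6.2(i) then characterizes limiting minimizers through the quadratic bundles of $\delta_{\operatorname{epi}f}$ and $\delta_\Omega$, with no reducibility assumption.

At an actual local minimizer, the multiplier can be chosen to satisfy a directional inequality as well. The next result is modeled on [3, 4], but its multipliers obey (5.1). Recall that $w\in T^2_C(\bar u,\xi)$ means that $\bar u+t_k\xi+\frac12t_k^2w_k\in C$ for some $t_k\downarrow0$ and $w_k\to w$.

**Theorem 6.4 (directional refinement).** *Let $\bar x$ be a local minimizer of (1.1), and consider the system (6.1). For every $h\in\mathbb R^n$ and $w\in T^2_C(\bar u,Jh)$ there is $y\in\Lambda$ with*

$$\langle y,\nabla^2\Phi(\bar x)(h,h)-w\rangle\ge0.$$

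**Proof.** Subtract $\|x-\bar x\|^4$ from the middle component of $\Phi$. This changes neither $\Lambda$ nor the first two derivatives at $\bar x$. For a small $\gamma>0$, the point $\bar x$ is now the only solution of $\Phi(x)\in C$ in $B_\gamma(\bar x)$. The closed set $\mathcal A:=C-\Phi(B_\gamma(\bar x))$ contains $0$ but none of the points $(0,-\eta,0)$ with $\eta>0$.

Put $a:=w-\nabla^2\Phi(\bar x)(h,h)$. By Taylor's formula there are $\tau_k\downarrow0$ and $a_k\to a$ with $\tau_ka_k\in\mathcal A$. Choose $p_k\notin\mathcal A$ with $\|p_k\|\le\tau_k/k$, and put $e_k:=a_k-p_k/\tau_k\to a$.

Let $p_k'$ maximize $d_{\mathcal A}$ on the segment $[p_k,\tau_ka_k]$. Then $d_{\mathcal A}(p_k')>0$, and $p_k'':=p_k'+\lambda e_k$ lies in the segment for small $\lambda>0$. For $b_k\in\Pi_{\mathcal A}(p_k'')$ we have

$$\|p_k''-b_k\|\le d_{\mathcal A}(p_k')\le\|p_k''-\lambda e_k-b_k\|,$$

and hence $2\langle p_k''-b_k,e_k\rangle\le\lambda\|e_k\|^2$. If $\lambda$ is small enough, the unit vector $y_k:=(p_k''-b_k)/\|p_k''-b_k\|$ is defined and satisfies $\langle y_k,e_k\rangle\le1/k$.

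Write $b_k=u_k-\Phi(x_k)$ with $u_k\in C$ and $x_k\in B_\gamma(\bar x)$. Since $p_k''\to0$, we have $b_k\to0$, and so $x_k\to\bar x$. The point $x_k$ minimizes $d_C(\Phi(\cdot)+p_k'')$ over the ball, with a positive value, and $u_k\in\Pi_C(\Phi(x_k)+p_k'')$. By Lemma 5.2(ii), any cluster point $y$ of $y_k$ lies in $\Lambda$. It satisfies $\langle y,a\rangle\le0$. $\triangle$

We close with a standard constraint whose curvature diverges with both signs. Let

$$\Omega:=\{U\in\mathbb R^{a\times b}\mid\operatorname{rank}U\le r\},\qquad r<\min\{a,b\}.$$

Let $\bar U:=F(\bar x)$ have rank $\rho\le r$ and Moore-Penrose inverse $\bar U^\dagger$. Denote by $T$ the tangent space at $\bar U$ to the manifold of matrices of rank $\rho$, and write $F':=\nabla F(\bar x)$.

**Corollary 6.5 (rank constraints).** *Let $f$ and $F$ be $C^2$, and let $\bar x$ be a limiting minimizer for this $\Omega$. Then there is a nonzero pair $(\alpha,Y)\in\mathbb R_+\times T^\perp$ such that $\mathcal L:=\alpha f+\langle Y,F\rangle$ satisfies $\nabla\mathcal L(\bar x)=0$ and*

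$$\operatorname{ind}H+(r-\rho)\operatorname{rank}Y\le\dim\big(T^\perp\cap\ker F'^T\big), \tag{6.3}$$

*where $H(h):=\nabla^2\mathcal L(\bar x)(h,h)-2\langle Y,(F'h)\bar U^\dagger(F'h)\rangle$ on the subspace $F'^{-1}(T)$.*

**Proof.** There are no quadratic normals at a matrix $U$ of rank less than $r$. Indeed, $\Omega$ contains every line through $U$ in a rank-one direction. So the only proximal normal is zero, and the tangent cone spans $\mathbb R^{a\times b}$. This cone is not the whole space, since the lowest-order Taylor term of a minor of order $r+1$ vanishes on it. Thus it is not a subspace.

Now let $U$ have rank $r$, and let $Y$ be normal to $\Omega$ at $U$. In suitable orthonormal bases, $U$ is diagonal with entries $\sigma_1\ge\cdots\ge\sigma_r>0$, and $Y$ is diagonal with entries $\tau_j\ge0$ in the positions $j>r$. Near $U$, the set $\Omega$ is the manifold on which the Schur complement of the leading $r\times r$ block vanishes. Hence the curvature is

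$$q(W)=-2\sum_{i\le r<j\le\min\{a,b\}}\frac{\tau_j}{\sigma_i}W_{ij}W_{ji}=-2\langle Y,WU^\dagger W\rangle$$

on the subspace $\{W\mid W_{ij}=0\text{ for }i,j>r\}$. Its finite eigenvalues are $\pm\tau_j/\sigma_i$ and zeros.

Take $\alpha$, $Y:=\mu$, and $X$ from Corollary 6.2(ii). Along the sequence defining the graded curvature, we may assume that the bases converge. The entries $W_{ij}$ with $\min\{i,j\}\le\rho$ span an invariant subspace with bounded eigenvalues, and this subspace converges to $T$. Therefore $T\subset E^\Omega$, $Y\in T^\perp$, and $Q^\Omega(W)=-2\langle Y,W\bar U^\dagger W\rangle$ on $T$. Since $\sigma_i\to0$ for $\rho<i\le r$, we also have $\nu^\Omega\ge(r-\rho)\operatorname{rank}Y$.

The form $H$ is nonnegative on $X\cap F'^{-1}(T)$. The codimension of this subspace in $\mathbb R^n$ is at most

$$\operatorname{codim}X+\dim E^\Omega-\dim T\le\operatorname{codim}T-\nu^\Omega.$$

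Thus $\operatorname{ind}H+\nu^\Omega\le\operatorname{codim}T-\operatorname{codim}F'^{-1}(T)$, which gives (6.3). $\triangle$

**Remark 6.6 (discussion of the rank estimate).** If the rank deficiency $r-\rho$ exceeds the right-hand side of (6.3), then $Y=0$ and hence $\nabla f(\bar x)=0$. When $F$ is the identity, this contains the familiar fact that the gradient vanishes at rank-deficient local minimizers; see, e.g., [13, 16].

Equality can occur in (6.3) with a nonzero rank term. Take $r=1$, $f(x)=x_3$, and

$$F(x)=\begin{pmatrix}x_1&x_2\\-x_2&x_3\end{pmatrix}.$$

The points $(-t,0,0)$ with $t>0$ are local minimizers, so the origin is a limiting minimizer. There $\rho=0$ and the right-hand side of (6.3) equals one, while $Y\ne0$ because $\nabla f(0)\ne0$.
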